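\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\widetilde G}
\newcommand{\W}{\widetilde W}
\newcommand{\D}{\widetilde D}
\newcommand{\um}{\underline m}
\newcommand{\uo}{\underline o}
\newcommand{\ut}{\underline\theta}
\newcommand{\ot}{\overline\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Vaccination Criteria for the Global Eradication of\\
Networked Epidemics through Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked $SIRS-V_o$ model of Leung, Li, She, and Par\'e, a media signal shapes opinions, and opinions drive vaccination by imitation. Their eradication theorem is local and assumes symmetric contacts. We obtain guarantees for strongly connected directed networks that hold from every initial state in which someone is vaccinated. A target vaccination profile is globally stable for all imitation networks and vaccine waning rates that produce it if and only if it dominates the endemic equilibrium of the associated SIS model. If waning and uptake are slower than recovery by an explicit factor, the herd immunity threshold is the exact threshold for global stability. We also characterize, by a nonlinear reproduction number, when some media signal, possibly unbounded, eradicates the disease for all rates of loss of natural immunity.
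\end{abstract}

\section{Introduction}

Threshold conditions for the disappearance of an epidemic go back to \cite{km}, and to \cite{ly} for networks. When vaccination is voluntary, the coverage is itself a dynamic variable, which responds to imitation \cite{bauch} and to opinions about the disease. The networked $SIRS-V_o$ model of \cite{leung} combines these effects with a media actuator. Its main theorem \cite[Thm.~2]{leung} assumes a symmetric infection matrix $B$ and a constant signal that produces the same coverage $v^*$ at every node. It asserts that the healthy state is \emph{locally} asymptotically stable if
\begin{equation}\label{eq:vc}
v^*\ge v_c:=1-\frac{1}{\rho(\G^{-1})\rho(B)},
\end{equation}
where $\G$ contains the recovery rates. This leaves open whether the signal ends an outbreak that is already large. Infected individuals cannot be vaccinated, so an outbreak reduces the number of vaccinated people whom others can imitate.

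Global eradication conditions are known for other epidemic--opinion models, including an SIV model \cite{xu} and an SIS model with higher-order interactions \cite{samadi}. In those models protection does not spread by imitation. The network SIRS model without vaccination is studied in \cite{gatti}. We know of no global result for the model of \cite{leung}.

Two further lines of work are close to ours. First, \cite{ddz} shows, following a suggestion in \cite{hy}, that a \emph{static} vaccination profile equal to the SIS endemic equilibrium gives reproduction number one. The same profile appears below, as the least target that is globally safe against all imitation dynamics. Second, infection and vaccination compete much like the two viruses of the bivirus SIS model. Stability conditions and bistable examples for that model are given in \cite{yal}, a network producing bistability is constructed in \cite{yajgj}, and a non-coexistence result for ordered single-virus equilibria is stated in discrete time in \cite{gracy}. We take from these works the ideas of comparing the two single-contagion equilibria, of trapping trajectories in an ordered region, and of designing one layer against the other. Their convergence results rest on monotonicity, whereas recovery and opinions add negative feedback loops to our system. We use instead the method of fluctuations \cite{hhg,thieme}, applied to a filtered infection level.

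All layers are assumed strongly connected, and ``global'' refers to initial states with a nonzero vaccinated population. Our contributions are:
\begin{enumerate}
\item we find the local threshold for directed networks and non-uniform targets (Theorem~\ref{thm:local});
\item we prove global eradication, also for time-varying signals, when a nonlinear reproduction number is at most one (Theorem~\ref{thm:global});
\item we determine exactly which targets are globally stable for all imitation networks and vaccine waning rates (Theorem~\ref{thm:target});
\item we show that the local and global thresholds agree when waning and uptake are slow, under a condition that is asymptotically sharp up to a factor of two (Theorem~\ref{thm:slow}, Proposition~\ref{prop:end}); and
\item we determine exactly when some signal, possibly unbounded, eradicates the disease for all rates of loss of natural immunity (Theorem~\ref{thm:limit}).
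\end{enumerate}

Section~\ref{sec:model} recalls the model and states the problems. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conc} lists what remains open.

\subsection*{Notation}
Let $[n]=\{1,\dots,n\}$. The vectors $0_n$ and $1_n$ have all entries $0$ and $1$. For vectors and matrices, $\ge$ and $\gg$ denote weak and strict inequality in every entry. Suprema, infima, and limits of vectors are entrywise. The entrywise product is $\circ$, and $u\circ Cz$ means $u\circ(Cz)$. The spectral radius of $C$ is $\rho(C)$, its vector of row sums is $k[C]$, and $L[C]=\diag(k[C])-C$. A matrix is Metzler if its off-diagonal entries are nonnegative. We use standard Perron--Frobenius theory \cite{bp} freely.

\section{Model And Problem Formulation}\label{sec:model}

Node $i\in[n]$ has susceptible, infected, recovered, and vaccinated fractions $s_i,x_i,r_i,v_i$, which sum to one, and an opinion $o_i\in[0,1]$. The controlled model of \cite{leung} is
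\begin{subequations}\label{eq:sys}
\begin{align}
\dot o&=A(x-o)-2L[A]o+m(t)\circ(1_n-o),\label{eq:o}\\
\dot s&=\D v+\W r-s\circ(Bx+H(o)v),\label{eq:s}\\
\dot x&=s\circ Bx-\G x,\label{eq:x}\\
\dot r&=\G x-\W r-r\circ H(o)v,\label{eq:r}\\
\dot v&=(1_n-x-v)\circ H(o)v-\D v.\label{eq:v}
\end{align}
\end{subequations}
Here $A$ is the opinion network, $B$ is the infection network, and
\[
H(o)=\diag(o)\Delta H+H_{\min}
\]
is the imitation network. The diagonal matrices $\G,\W,\D$ contain the recovery rates $\gamma_i$, the waning rates $\omega_i$ of natural immunity, and the waning rates $\delta_i$ of vaccine immunity. The input $m(t)$ is the media signal. We call $(\Delta H,H_{\min},\D)$ the \emph{vaccination layer}.

If $v(0)=0_n$, there is nobody to imitate and $v\equiv0_n$ under every signal. Such states must be excluded.

\begin{definition}[Global Eradication]
A signal is \emph{eradicating} if $x(t)\to0_n$ for every initial state with $v(0)\ne0_n$. An equilibrium is \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and attracts all these initial states.
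\end{definition}

We address the following problems.
\begin{enumerate}
\item Which constant signals stabilize the healthy state locally?
\item Which signals and vaccination targets guarantee global eradication?
\item When is eradication beyond the reach of every signal?
\end{enumerate}
They are treated in Section~\ref{sec:healthy}, Sections~\ref{sec:control}--\ref{sec:target}, and Section~\ref{sec:limits}, respectively.

\section{Main Results}\label{sec:main}

Two assumptions are in force throughout.

\begin{assumption}
We have $n\ge2$ and $\gamma_i,\omega_i,\delta_i>0$. The matrices $A,B,H_{\min}$ are nonnegative and irreducible, and $\Delta H\ge0$. Self-loops are allowed.
\end{assumption}

\begin{assumption}
Signals are nonnegative, measurable, and locally bounded. The initial state lies in the set $\mathcal D$ where $o,s,x,r,v\in[0,1]^n$ and $s+x+r+v=1_n$.
\end{assumption}

The vector field does not point out of $\mathcal D$, so $\mathcal D$ is forward invariant. We use the following classical result.

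\begin{lemma}[\cite{ly,smith}]\label{lem:sis}
Let $C\ge0$ be irreducible and let $\Lambda$ be positive diagonal. On $[0,1]^n$ consider
\[
\dot z=\Psi(z):=(1_n-z)\circ Cz-\Lambda z.
\]
All nonzero solutions converge to one equilibrium $z^*$. It equals $0_n$ if $\rho(\Lambda^{-1}C)\le1$, and $0_n\ll z^*\ll1_n$ otherwise. The system is cooperative, so sub- and supersolutions obey the comparison principle.
\end{lemma}

In particular, for nonzero $z\in[0,1]^n$, $\Psi(z)\ge0_n$ implies $z\le z^*$, and $\Psi(z)\le0_n$ implies $z\ge z^*$. Comparison from a starting time that tends to $-\infty$ gives two more facts. A subsolution defined on all of $\mathbb R$ stays below $z^*$. A solution on $\mathbb R$ with $\inf z\gg0_n$ is identically $z^*$.

We write $\bar x$ for $z^*$ when $(C,\Lambda)=(B,\G)$, and $p(o)$ for $z^*$ when $(C,\Lambda)=(H(o),\D)$. Thus $\bar x$ is the SIS endemic level, and $p(o)$ is the coverage sustained by the opinion $o$ in the absence of disease. Put $\R_0=\rho(\G^{-1}B)$ and
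\[
\R(o)=\rho\big(\G^{-1}\diag(1_n-p(o))B\big).
\]

\begin{lemma}\label{lem:pos}
Let \eqref{eq:s}--\eqref{eq:v} hold in $\mathcal D$ for $t\ge t_0$, with $o$ measurable. If $x(t_0)\neq0_n$, then $x(t)\gg0_n$ for $t>t_0$. The same is true of $v$.
\end{lemma}
\begin{proof}
We have $\dot s_i\ge-cs_i$ for a constant $c$. So $s_i(t_1)=0$ with $t_1>t_0$ forces $s_i=0$ on $[t_0,t_1]$. Then \eqref{eq:s} gives $v_i=r_i=0$ and $x_i=1$ there, contradicting \eqref{eq:x}. Hence $s\ge\eps1_n$, for some $\eps>0$, on any compact subinterval of $(t_0,\infty)$. There $\dot x\ge(\eps B-\G)x$ and $\dot v\ge(\eps H_{\min}-\D)v$. Positive entries of $x$ and $v$ stay positive, and irreducibility gives the claim.
\end{proof}

\begin{lemma}\label{lem:op}
For a constant $\um\ge0_n$, let $Z=A+2L[A]+\diag(\um)$. Then $-Z$ is Metzler and Hurwitz, $Z^{-1}\gg0$, and
\[
o^*:=Z^{-1}\um\in[0,1)^n .
\]
If $m(t)\ge\um$ for all large $t$, then $\liminf o(t)\ge o^*$. The choice $\um=\lambda k[A]$ gives $o^*=\frac{\lambda}{1+\lambda}1_n$.
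\end{lemma}
\begin{proof}
The off-diagonal entries of $-Z$ are those of $A$, and $Z1_n=k[A]+\um\gg0_n$. This gives the claims on $Z$, the identity $1_n-o^*=Z^{-1}k[A]\gg0_n$, and the last statement. If $m(t)\ge\um$, then $\dot o\ge-Zo+\um$, and comparison applies.
\end{proof}

An \emph{entire solution} is a map $(o,s,x,r,v):\mathbb R\to\mathcal D$ in which $o$ is measurable and the other components are Lipschitz and satisfy \eqref{eq:s}--\eqref{eq:v} almost everywhere. Take a trajectory of \eqref{eq:sys} and shift it by times tending to infinity. A subsequence of the shifts converges, locally uniformly in $(s,x,r,v)$ and weak-$*$ in $o$. The equations are affine in $o$, so the limit is an entire solution. We call it a \emph{limit solution}. Its opinion lies almost everywhere between the lower and upper limits of the original opinion.

\begin{lemma}\label{lem:bdd}
Let $z:\mathbb R\to\mathbb R$ be bounded and locally Lipschitz, and let $\lambda>0$. If $\dot z\le-\lambda(z-z_0)$ almost everywhere on $\{z>z_0\}$, then $z\le z_0$.
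\end{lemma}
\begin{proof}
The function $e^{\lambda t}\max\{z(t)-z_0,0\}$ is nonnegative and nonincreasing, and it tends to $0$ as $t\to-\infty$.
\end{proof}

\subsection{Healthy State Equilibrium}\label{sec:healthy}

Suppose that $m\equiv\um$ and $p=p(o^*)\gg0_n$. By Lemmas~\ref{lem:sis} and~\ref{lem:op}, the only equilibrium with $x=0_n$ and $v\ne0_n$ is
\[
E=(o^*,\,1_n-p,\,0_n,\,0_n,\,p).
\]

\begin{lemma}\label{lem:nec}
Let $\bar o\in[0,1]^n$. If a trajectory satisfies $x(0)\ne0_n$, $x(t)\to0_n$, and $\limsup o(t)\le\bar o$, then $\R(\bar o)\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:r}, $r\to0_n$. Every limit solution has $\dot v\le(1_n-v)\circ H(\bar o)v-\D v$, and hence $v\le p(\bar o)$. Thus $\liminf s\ge1_n-p(\bar o)$. If $\R(\bar o)>1$, then eventually $\dot x\ge Jx$ for an irreducible Metzler matrix $J$ with a positive eigenvalue. By Lemma~\ref{lem:pos}, $x$ would be unbounded.
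\end{proof}

\begin{theorem}\label{thm:local}
Let $m\equiv\um$ and $p=p(o^*)\gg0_n$. If $\R(o^*)<1$, then $E$ is locally exponentially stable. If $\R(o^*)>1$, then no trajectory with $x(0)\ne0_n$ has $x(t)\to0_n$.
\end{theorem}
\begin{proof}
Write $H=H(o^*)$. In the coordinates $(x,o,r,v)$, the Jacobian at $E$ is block lower triangular, with diagonal blocks
\begin{align*}
J_x&=\diag(1_n-p)B-\G,\qquad J_o=-Z,\\
J_r&=-\W-\diag(Hp),\\
J_v&=\diag(1_n-p)H-\D-\diag(Hp).
\end{align*}
The blocks $J_o$ and $J_r$ are Hurwitz. So is the Metzler matrix $J_v$, since $J_vp=-p\circ Hp\ll0_n$. Finally, $J_x$ is Hurwitz exactly when $\R(o^*)<1$. For the second claim, $x\to0_n$ implies $o\to o^*$, and Lemma~\ref{lem:nec} applies.
\end{proof}

For $p=v^*1_n$ the condition reads $v^*>1-1/\R_0$. We have $\R_0\le\rho(\G^{-1})\rho(B)$, strictly unless all $\gamma_i$ are equal. So Theorem~\ref{thm:local} contains \cite[Thm.~2]{leung}, except when $v^*=v_c$ and all $\gamma_i$ are equal. In that case the conclusion of \cite[Thm.~2]{leung} can fail; see Proposition~\ref{prop:end}.

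\subsection{Control Strategy}\label{sec:control}

The number $\R(o)$ measures the growth of a small outbreak at coverage $p(o)$. For a global statement we must consider outbreaks of every size, each with a coverage to which it can hold the population down.

\begin{definition}[Nonlinear Reproduction Number]
Let $\mathcal P(o)$ be the set of pairs $x,v\gg0_n$ with $x+v\ll1_n$ and
\begin{equation}\label{eq:P}
(1_n-x-v)\circ H(o)v\le\D v.
\end{equation}
For $\theta\ge1$, define
\begin{align*}
\Gamma_\theta(x,v)&=\min_{i\in[n]}\frac{(1-\theta x_i-v_i)(Bx)_i}{\gamma_ix_i},\\
\R_\theta(o)&=\sup\{\Gamma_\theta(x,v):(x,v)\in\mathcal P(o)\}.
\end{align*}
\end{definition}

Note that $\R_\theta(o)$ is nonincreasing in $\theta$ and does not involve $\W$. The weight $\theta$ accounts for the susceptibles that an outbreak removes. With $\gamma_{\min}=\min_i\gamma_i$, set
\begin{align*}
\kappa&=\max_{i\in[n]}\big(\max\{\omega_i,\delta_i\}+k_i[H(1_n)]\big),\\
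\ut&=\max\{1,\ \gamma_{\min}/(2\kappa)\}.
\end{align*}
Let $\tau=0$ if $\ut=1$, and $\tau=1/\kappa$ otherwise. We work with the filtered infection level
\begin{equation}\label{eq:y}
y(t)=\int_0^\infty e^{-u}x(t-\tau u)\,du,\qquad \tau\dot y=x-y.
\end{equation}
For a trajectory that starts at time $0$, we put $x(t)=x(0)$ for $t<0$. The next lemma is the key estimate.

\begin{lemma}\label{lem:env}
Let $\uo\in[0,1]^n$, and take a nonempty family of entire solutions with $o\ge\uo$. Let $\hat y=\sup y$ and $\check v=\inf v$, over all members and all times. Then
\begin{equation}\label{eq:envv}
(1_n-\hat y-\check v)\circ H(\uo)\check v\le\D\check v.
\end{equation}
If $\hat y\ne0_n$, then $\hat y\gg0_n$ and
\begin{equation}\label{eq:envx}
(1_n-\ut\hat y-\check v)\circ B\hat y\gg\G\hat y.
\end{equation}
Consequently, $\hat y\ne0_n$ and $\check v\gg0_n$ together imply $\R_{\ut}(\uo)>1$.
\end{lemma}
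\begin{proof}
Fix $i$, and write $h=(H(o)v)_i$ and $f=(Bx)_i$. Note that $\omega_i+h\le\kappa$.

\emph{Step 1: vaccination.} Suppose that $h\ge\eta$ and $y_i\le Y$ on a time interval, for constants $Y$ and $\eta\in[0,k_i[H(1_n)]]$. Put
\[
z=v_i-\tau\eta(Y-y_i)\le v_i,\qquad\lambda=\eta+\delta_i\le\kappa.
\]
Since $1-x_i-v_i\ge0$, we have $\dot v_i\ge\eta(1-x_i)-\lambda v_i$. By \eqref{eq:y} and $\lambda\tau\le1$,
\begin{align}
\dot z&\ge\eta(1-y_i)-\lambda v_i\nonumber\\
&=\eta(1-Y)-\lambda z+\eta(1-\lambda\tau)(Y-y_i)\nonumber\\
&\ge\eta(1-Y)-\lambda z.\label{eq:z}
\end{align}
Take $\eta=(H(\uo)\check v)_i$ and $Y=\hat y_i$. Lemma~\ref{lem:bdd}, applied to $-z$, gives $\lambda v_i\ge\eta(1-\hat y_i)$ for every member at all times. Taking the infimum yields \eqref{eq:envv}.

Now let $\hat y\ne0_n$. Then $\hat y\gg0_n$ by Lemma~\ref{lem:pos}. Put $F=(B\hat y)_i>0$ and $\sigma=1-\check v_i\ge0$.

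\emph{Step 2: infection, when $\ut=1$.} Here $y=x$. Let $c=\gamma_i/(2k_i[B]+\kappa)$. From $\dot x_i\le k_i[B]$ and $\dot r_i\ge\gamma_ix_i-\kappa r_i$,
\[
\tfrac{d}{dt}(cx_i^2-r_i)\le-\kappa cx_i+\kappa r_i\le-\kappa(cx_i^2-r_i).
\]
So $r_i\ge cx_i^2$ by Lemma~\ref{lem:bdd}, and $0\le s_i\le\sigma-x_i-cx_i^2$. As $f\le F$, we get $\dot x_i\le g(x_i)$, where
\[
g(u)=(\sigma-u-cu^2)F-\gamma_iu.
\]
We have $g(0)\ge0$ and $g'\le-\gamma_i$ on $[0,\infty)$. By Lemma~\ref{lem:bdd}, $x_i$ never exceeds the nonnegative root of $g$, so $g(\hat y_i)\ge0$. Since $c\hat y_i^2F>0$, \eqref{eq:envx} follows.

\emph{Step 3: infection, when $\ut>1$.} Here $\tau=1/\kappa$. We prove a discounted version of the final size relation of \cite{km}. Define
\[
q(t)=\int_0^\infty e^{-\kappa u}(s_if)(t-u)\,du,\qquad\Phi=\frac{(By)_i}{\kappa}.
\]
Then $\dot q=s_if-\kappa q$ and $\dot\Phi=f-\kappa\Phi$. By \eqref{eq:x} and \eqref{eq:r},
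\begin{align*}
\tfrac{d}{dt}(q-x_i-r_i)&=-\kappa q+(\omega_i+h)r_i\\
&\le-\kappa(q-x_i-r_i).
\end{align*}
Lemma~\ref{lem:bdd} gives $q\le x_i+r_i$. Hence $s_i\le\sigma-q$ and
\[
\dot q\le(\sigma-q)f-\kappa q.
\]
Let $\psi=\sigma(1-e^{-\Phi})$. Because $\Phi e^{-\Phi}\le1-e^{-\Phi}$,
\[
\dot\psi=(\sigma-\psi)f-\kappa\sigma\Phi e^{-\Phi}\ge(\sigma-\psi)f-\kappa\psi.
\]
Thus $\frac{d}{dt}(q-\psi)\le-(f+\kappa)(q-\psi)$, and Lemma~\ref{lem:bdd} gives
\[
q\le\psi\le\sigma(1-e^{-F/\kappa}).
\]
Applying the filter \eqref{eq:y} to \eqref{eq:x} gives $\dot y_i=\kappa q-\gamma_iy_i$. By Lemma~\ref{lem:bdd} once more,
\[
0<\gamma_i\hat y_i\le\kappa\sigma(1-e^{-F/\kappa})<\frac{\sigma F}{1+F/(2\kappa)}.
\]
The last step uses $1-e^{-u}<u/(1+u/2)$ for $u>0$, which is equivalent to $\tanh(u/2)<u/2$. Rearranging,
\[
\gamma_i\hat y_i<\Big(\sigma-\frac{\gamma_i}{2\kappa}\hat y_i\Big)F\le(\sigma-\ut\hat y_i)F,
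\]
which is \eqref{eq:envx}.

Finally, \eqref{eq:envx} implies $\hat y+\check v\ll1_n$. If also $\check v\gg0_n$, then $(\hat y,\check v)\in\mathcal P(\uo)$ and $\Gamma_{\ut}(\hat y,\check v)>1$.
\end{proof}

We must also rule out the collapse of vaccination.

\begin{lemma}\label{lem:pers}
Let a trajectory satisfy $v(0)\ne0_n$, $\liminf o\ge\uo\ge0_n$, and $\hat y:=\limsup y\ll1_n$. If
\begin{equation}\label{eq:inv}
\rho\big(\D^{-1}\diag(1_n-\hat y)H(\uo)\big)>1,
\end{equation}
then $\liminf v\gg0_n$.
\end{lemma}
\begin{proof}
Choose $\hat y\ll Y\ll1_n$ and $H'=cH(\uo)$, with $0<c<1$, so that $\D^{-1}\diag(1_n-Y)H'$ has spectral radius $\varrho>1$. Let $\phi\gg0_n$ be its Perron vector. Choose $T>0$ such that $y(t)\le Y$ and $H(o(t))\ge H'$ for $t\ge T$. By Lemma~\ref{lem:pos}, $v(T)\gg0_n$. Put $\eta_i=\eps(H'\phi)_i$. For small $\eps>0$ and all $i$, we have $\eta_i\le k_i[H(1_n)]$, $v_i(T)-\tau\eta_i>\eps\phi_i$, and
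\[
\frac{\eta_i(1-Y_i)}{\eta_i+\delta_i}=\frac{\varrho\delta_i}{\eta_i+\delta_i}\,\eps\phi_i>\eps\phi_i.
\]
On any interval $[T,t_1]$ where $v\ge\eps\phi$, we have $(H(o)v)_i\ge\eta_i$. So \eqref{eq:z} holds there, and it gives
\[
v_i(t_1)\ge\min\Big\{v_i(T)-\tau\eta_i,\ \frac{\eta_i(1-Y_i)}{\eta_i+\delta_i}\Big\}>\eps\phi_i.
\]
Hence there is no first time after $T$ at which some $v_i$ equals $\eps\phi_i$.
\end{proof}

We can now prove the global counterpart of \cite[Thm.~2]{leung}.

\begin{theorem}\label{thm:global}
Let $\uo\in[0,1]^n$ satisfy $\R_{\ut}(\uo)\le1$.
\begin{enumerate}
\item Every trajectory with $v(0)\ne0_n$ and $\liminf o\ge\uo$ has $x(t)\to0_n$.
\item Suppose that $\uo=o^*$ for a constant $\um\ge0_n$. Then every signal with $m(t)\ge\um$ for large $t$ is eradicating. If $m\equiv\um$ and $p(o^*)\gg0_n$, then $E$ is GAS.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Apply Lemma~\ref{lem:env} to the family of all limit solutions of the trajectory. For this family, $\hat y=\limsup y$ and $\check v=\liminf v$. Suppose that $\hat y\ne0_n$. Then \eqref{eq:envx} holds and $0_n\ll\hat y\ll1_n$.

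If \eqref{eq:inv} holds, then $\check v\gg0_n$ by Lemma~\ref{lem:pers}, and Lemma~\ref{lem:env} gives $\R_{\ut}(\uo)>1$. If \eqref{eq:inv} fails, let $\phi\gg0_n$ be the Perron vector of the matrix in \eqref{eq:inv}. For small $\eps>0$ we then have $(\hat y,\eps\phi)\in\mathcal P(\uo)$, and $\Gamma_{\ut}(\hat y,\eps\phi)>1$ by \eqref{eq:envx}. Both cases contradict the hypothesis. Thus $\hat y=0_n$. Every limit solution therefore has $x\equiv0_n$, so $x(t)\to0_n$.

2) The first claim follows from part 1 and Lemma~\ref{lem:op}. Let $m\equiv\um$, $p=p(o^*)\gg0_n$, and $v(0)\ne0_n$. From $x\to0_n$ we get $r\to0_n$ and $o\to o^*$. Since $p\gg0_n$, \eqref{eq:inv} holds with $\hat y=0_n$, so $\liminf v\gg0_n$. In each limit solution, $v$ solves the SIS equation for $(H(o^*),\D)$ on $\mathbb R$ with $\inf v\gg0_n$. Hence it equals $p$, and the trajectory converges to $E$.

Suppose that $E$ is not Lyapunov stable. Then, for some $\eps\in(0,\min_ip_i)$, trajectories starting arbitrarily near $E$ reach distance $\eps$ from $E$ in the maximum norm. Their first hitting times tend to infinity, by continuous dependence. Shift these times to $0$ and pass to a limit. We obtain a solution of \eqref{eq:sys} on $\mathbb R$ whose distance from $E$ is at most $\eps$ for $t\le0$ and equals $\eps$ at $t=0$.

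This solution has $v\gg0_n$ at all times and converges to $E$, so $\inf v\gg0_n$. Since it is bounded,
\[
o(t)-o^*=\int_0^\infty e^{-Zu}Ax(t-u)\,du\ge0_n.
\]
Lemma~\ref{lem:env}, applied to this one solution, gives $x\equiv0_n$. Then $o\equiv o^*$, $r\equiv0_n$ by Lemma~\ref{lem:bdd}, and $v\equiv p$. So the solution is identically $E$, a contradiction.
\end{proof}

\subsection{Target Vaccination Criterion}\label{sec:target}

We next turn Theorem~\ref{thm:global} into explicit conditions on the coverage. For $p=p(o)\gg0_n$, let $\xi\gg0_n$ be the Perron vector of $\G^{-1}\diag(1_n-p)B$, and let
\[
\chi(o)=\max_{i,j\in[n]}\frac{\xi_j/p_j}{\xi_i/p_i}\ge1.
\]
For a uniform target, $\chi$ is the ratio of the largest to the smallest entry of the Perron vector of $\G^{-1}B$.

\begin{lemma}\label{lem:explicit}
Let $p=p(o)\gg0_n$.
\begin{enumerate}
\item If $p\ge\bar x$, then $\R_1(o)\le1$.
\item If $\theta\ge\chi(o)$, then $\R_\theta(o)=\R(o)$.
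\end{enumerate}
\end{lemma}
\begin{proof}
Take $(x,v)\in\mathcal P(o)$, and let $b=\min_jv_j/p_j$ be attained at $j$. Then $(H(o)v)_j\ge b(H(o)p)_j=\delta_jv_j/(1-p_j)$. By \eqref{eq:P}, $1-x_j-v_j\le1-p_j$, that is,
\begin{equation}\label{eq:b}
x_j/p_j\ge1-b.
\end{equation}

1) If $\bar x=0_n$, then $\Gamma_1(x,v)\le\R_0\le1$ by the Collatz--Wielandt formula. Otherwise, let $a=\max_ix_i/\bar x_i$ be attained at $i$. Then
\[
(Bx)_i\le a(B\bar x)_i=\gamma_ix_i/(1-\bar x_i).
\]
By \eqref{eq:b}, $a\ge x_j/\bar x_j\ge x_j/p_j\ge1-b$. Hence $x_i+v_i\ge a\bar x_i+bp_i\ge\bar x_i$, and the $i$th term of $\Gamma_1(x,v)$ is at most $1$.

2) Let $a=\max_ix_i/\xi_i$ be attained at $i$. Then $(Bx)_i\le\R(o)\gamma_ix_i/(1-p_i)$, and
\[
\theta x_i/p_i\ge\chi a\xi_i/p_i\ge a\xi_j/p_j\ge x_j/p_j\ge1-b.
\]
So $\theta x_i+v_i\ge p_i$, and $\Gamma_\theta(x,v)\le\R(o)$. Conversely, $(\eps\xi,p)\in\mathcal P(o)$ for small $\eps>0$, and $\Gamma_\theta(\eps\xi,p)\to\R(o)$ as $\eps\to0$.
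\end{proof}

The target vaccination criterion \eqref{eq:vc} depends only on the disease, so it can be used without knowing who imitates whom. The next theorem gives the best global criterion of this kind. We say that a vaccination layer \emph{realizes} $p$ if $p(o^*)=p$.

\begin{theorem}\label{thm:target}
Fix $A,B,\G,\W$, a constant signal $\um\ge0_n$, and $p\in(0,1)^n$. Then $E$ is GAS for every vaccination layer that realizes $p$ if and only if
\[
p\ge\bar x.
\]
If $p\not\ge\bar x$ and $\rho(\G^{-1}\diag(1_n-p)B)\le1$, then some layer that realizes $p$ has an equilibrium with $x,v\gg0_n$ and satisfies $\R_1(1_n)>1$.
\end{theorem}
\begin{proof}
If $p\ge\bar x$, then $\R_{\ut}(o^*)\le\R_1(o^*)\le1$ by Lemma~\ref{lem:explicit}, and Theorem~\ref{thm:global} applies.

For the converse, take any $\eps>0$, any $\delta\gg0_n$, and any positive row-stochastic matrix $\Pi$. Then
\begin{equation}\label{eq:layer}
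[H(o)]_{ij}=\frac{1+\eps^2o_i}{1+\eps^2o_i^*}\cdot\frac{\delta_ip_i}{1-p_i}\cdot\frac{\Pi_{ij}}{p_j}
\end{equation}
defines a layer that realizes $p$. It has $\Delta H=\eps^2H_{\min}$, so it is of the form derived from payoffs in \cite{leung}.

Suppose that $p_{j_1}<\bar x_{j_1}$. Then $\bar x\gg0_n$ and
\begin{equation}\label{eq:crit}
\rho(\G^{-1}\diag(1_n-\bar x)B)=1,
\end{equation}
because $\bar x$ is a positive eigenvector for the eigenvalue $1$. If $\rho(\G^{-1}\diag(1_n-p)B)>1$, then $E$ is not GAS, by Theorem~\ref{thm:local}. Otherwise, \eqref{eq:crit} and the strict monotonicity of the Perron root give an index $j_2$ with $p_{j_2}>\bar x_{j_2}$.

Put $u_i=(1-p_i)/(1-\bar x_i)$, so that $u_{j_1}>1>u_{j_2}$. Choose $c>\max_i\max\{u_i,1/u_i\}$. Let $b_{j_1}=1/c$, $b_{j_2}=c$, and $b_i=1$ otherwise. Then
\begin{equation}\label{eq:hull}
\min_jb_j<b_iu_i<\max_jb_j\quad\text{for all }i.
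\end{equation}
For small $\eps>0$, define a state by
\begin{gather*}
s=1_n-\bar x,\quad x=(1-\eps)\bar x,\quad v=\eps^2\,b\circ p,\\
r=\eps\bar x-v\gg0_n,\quad o=o^*+Z^{-1}Ax.
\end{gather*}
It lies in $\mathcal D$, since $o\le o^*+Z^{-1}k[A]=1_n$. The right-hand sides of \eqref{eq:o} and \eqref{eq:x} vanish there. Set
\[
h_i=\frac{\gamma_ix_i}{r_i}-\omega_i,\qquad\delta_i=\frac{(1-x_i-v_i)h_i}{v_i},
\]
which are positive for small $\eps$. If $H(o)v=h$, then the right-hand sides of \eqref{eq:r} and \eqref{eq:v} vanish, and hence so does that of \eqref{eq:s}. By \eqref{eq:layer}, $H(o)v=h$ is equivalent to
\[
(\Pi b)_i=b_i\,\frac{1-p_i}{1-x_i-v_i}\cdot\frac{1+\eps^2o_i^*}{1+\eps^2o_i}\quad\text{for all }i.
\]
The right-hand side does not depend on $\Pi$, and it tends to $b_iu_i$ as $\eps\to0$. By \eqref{eq:hull}, for small $\eps$ it is a convex combination of the $b_j$ with positive weights. Take these weights as the $i$th row of $\Pi$. The state is then an equilibrium with $x,v\gg0_n$, so $E$ is not GAS.

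Finally, let $x'=(1-\eps/2)\bar x$. For small $\eps$ we have $x'+v\ll\bar x$, so $\Gamma_1(x',v)>1$. Also $H(1_n)v\le(1+\eps^2)h$. If $\eps\le\min_i\bar x_i/2$, then $(1-x_i'-v_i)(1+\eps^2)\le1-x_i-v_i$. Hence $(x',v)\in\mathcal P(1_n)$ and $\R_1(1_n)>1$.
\end{proof}

For uniform targets, the exact global criterion is therefore
\[
v^*\ge v_g:=\max_{i\in[n]}\bar x_i.
\]
It does not depend on $\W$. If $\R_0>1$, then \eqref{eq:crit} shows that $v_g\ge1-1/\R_0$. Equality holds exactly when $\bar x$ is uniform, that is, when $k_i[B]/\gamma_i$ does not depend on $i$.

We also obtain an explicit control law. Suppose that $\R_0>1$ and that some $c\in[0,1)$ satisfies the linear inequalities
\[
(1_n-\bar x)\circ(c\,\Delta H+H_{\min})\bar x\ge\D\bar x.
\]
Then $p(c1_n)\ge\bar x$ by Lemma~\ref{lem:sis}. So $\um=\frac{c}{1-c}k[A]$ makes $E$ GAS, and every larger signal is eradicating.

The layers in the converse part of Theorem~\ref{thm:target} have fast vaccine turnover. When turnover is slow, herd immunity is enough.

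\begin{theorem}\label{thm:slow}
Let $m\equiv\um$ and $p(o^*)\gg0_n$. Suppose that
\begin{equation}\label{eq:slow}
\gamma_{\min}/\kappa\ge2\chi(o^*)\qquad\text{or}\qquad\chi(o^*)=1.
\end{equation}
Then $E$ is GAS if and only if $\R(o^*)\le1$. For a uniform target, this means $v^*\ge1-1/\R_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:slow}, $\ut\ge\chi(o^*)$. So $\R_{\ut}(o^*)=\R(o^*)$ by Lemma~\ref{lem:explicit}. Apply Theorems~\ref{thm:local} and~\ref{thm:global}.
\end{proof}

To see how far \eqref{eq:slow} could be relaxed, we use the center manifold calculation familiar from backward bifurcations \cite{vdw}.

\begin{proposition}\label{prop:end}
Let $\G=I$, $\W=\omega I$, $\R_0>1$, $m\equiv\um$, and $v^*=1-1/\R_0$. Let $\ell$ and $\xi$ be left and right Perron vectors of $B$ with $\ell^\top\xi=1$. Put $S=\sum_i\ell_i\xi_i^2$ and $\mu=\max_i\xi_i/S$. If $\omega(\mu-1)>\R_0$, then there are layers that realize $v^*1_n$, with $\kappa$ arbitrarily close to $\omega$, for which $E$ is unstable.
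\end{proposition}
\begin{proof}
Let $\xi_j=\max_i\xi_i$. Use \eqref{eq:layer} with $p=v^*1_n$ and $\delta_i=\eps$. Let every row of $\Pi$ have the entry $1-\eps+\eps/n$ in column $j$ and $\eps/n$ elsewhere. Then $\kappa\to\omega$ as $\eps\to0$.

Since $\R(o^*)=1$, the Jacobian in Theorem~\ref{thm:local} has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Its null vector $(\xi,o',r',v')$ has $o'=Z^{-1}A\xi\gg0_n$ and $r'=\xi/(\omega+O(\eps))\gg0_n$. Linearizing \eqref{eq:v} gives
\[
v'=-v^*\xi+(1-v^*)\Pi v'+O(\eps^2).
\]
Hence $v'\to-v^*\xi-(1-v^*)\xi_j1_n$ as $\eps\to0$, and
\[
s':=-\xi-r'-v'\to(\xi_j1_n-\xi)/\R_0-\xi/\omega.
\]
By the center manifold theorem, there is a locally invariant $C^2$ curve through $E$ tangent to the null vector. Parametrize it by $a=\ell^\top x$. Its points with small $a>0$ lie in $\mathcal D$. Since $\ell^\top((1-v^*)B-I)=0$, on the curve
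\[
\dot a=\ell^\top\big((s-(1-v^*)1_n)\circ Bx\big)=c_\eps a^2+O(a^3),
\]
where $c_\eps=\R_0\sum_i\ell_i\xi_is_i'\to S(\mu-1-\R_0/\omega)>0$. Thus, for small fixed $\eps$, trajectories that start on the curve with arbitrarily small $a>0$ leave a fixed neighborhood of $E$.
\end{proof}

This has two consequences. First, $\mu>1$ whenever the row sums of $B$ are not all equal. If such a $B$ is symmetric, $\um\neq0_n$, and $\omega$ is large, we obtain an unstable $E$ under the hypotheses of \cite[Thm.~2]{leung}, at $v^*=v_c$.

Second, take $n=2$, $\xi=(\chi,1)^\top$ with $\chi>1$, and $B=\R_0\xi\ell^\top$. As $\ell_1\downarrow0$ and $\R_0\downarrow1$, we have $(\mu-1)/\R_0\to\chi-1$. Hence $2\chi$ in \eqref{eq:slow} cannot be replaced by any number below $\chi-1$.

\subsection{Limits of Opinion Control}\label{sec:limits}

No signal can raise opinions above $1_n$. The reproduction numbers at $1_n$ therefore constrain every controller, including state feedback.

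\begin{theorem}\label{thm:limit}
The following statements hold.
\begin{enumerate}
\item If $\R(1_n)>1$, then no signal gives $x(t)\to0_n$ from any state with $x(0)\ne0_n$.
\item Suppose that $\omega_i>\gamma_i$ for all $i$, and let $\ot=\max_i\omega_i/(\omega_i-\gamma_i)$. If $\R_{\ot}(1_n)>1$, then there are $x^0\gg0_n$ and a nonempty relatively open set of initial states with $v(0)\gg0_n$ from which $x(t)\ge x^0$ for all $t\ge0$, under every signal.
\item Fix all parameters except $\W$. An eradicating signal, possibly unbounded, exists for every $\W$ if and only if $\R_1(1_n)\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) This is Lemma~\ref{lem:nec} with $\bar o=1_n$.

2) Take $(x^0,v^0)\in\mathcal P(1_n)$ with $\Gamma_{\ot}(x^0,v^0)>1$. After multiplying $v^0$ by a factor slightly above $1$, we may assume that \eqref{eq:P} is strict in every entry. Let $c=\ot-1>0$. Consider the states in $\mathcal D$ with
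\[
x\gg x^0,\qquad0_n\ll v\ll v^0,\qquad r\ll cx.
\]
They form a relatively open set, which is nonempty because $x^0+v^0\ll1_n$. Since $(1+c)\gamma_i\le c\omega_i$,
\[
\tfrac{d}{dt}(r_i-cx_i)\le(1+c)\gamma_ix_i-\omega_ir_i\le-\omega_i(r_i-cx_i).
\]
So $r\le cx$ at all times. Consider a first time at which $x_i=x_i^0$ or $v_i=v_i^0$ for some $i$. At that time $x\ge x^0$ and $v\le v^0$. In the first case,
\[
\dot x_i\ge(1-\ot x_i^0-v_i^0)(Bx^0)_i-\gamma_ix_i^0>0.
\]
In the second case,
\[
\dot v_i\le(1-x_i^0-v_i^0)(H(1_n)v^0)_i-\delta_iv_i^0<0.
\]
Both are impossible at a first hitting time.

3) Let $\R_1(1_n)\le1$, and take $m(t)=t\,k[A]$. Then $o\to1_n$ by Lemma~\ref{lem:op}, and Theorem~\ref{thm:global} applies with $\uo=1_n$ for every $\W$. If $\R_1(1_n)>1$, then some pair in $\mathcal P(1_n)$ has $\Gamma_\theta>1$ for all $\theta$ near $1$. Part 2 then applies when all $\omega_i$ are large.
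\end{proof}

\section{Examples}\label{sec:ex}

The numbers in this section can be checked by hand.

First take the infection parameters of the control experiment in \cite{leung}, namely $\gamma=(0.2,0.8,0.4,0.15)$ and
\[
B=\begin{bmatrix}
0&0.4&0.35&0.3\\
0.4&0&0.2&0.25\\
0.35&0.2&0&0.2\\
0.3&0.25&0.2&0
\end{bmatrix}.
\]
Since $\rho(B)\ge1_4^\top B1_4/4=0.85$, the local criterion \eqref{eq:vc} asks for a coverage above $0.82$ at every node. For $z=(0.75,0.43,0.56,0.75)^\top$ we have
\[
Bz=(0.593,\,0.5995,\,0.4985,\,0.4445)^\top
\]
and $(1_4-z)\circ Bz\le\G z$, so $\bar x\le z$. By Theorem~\ref{thm:target}, every realized target $p\ge z$ is GAS. Here the guarantee becomes global while the required coverage falls at every node.

Next take a star with $16$ leaves, infection rate $1/2$ in both directions on each edge, and $\G=I$. Then $\R_0=2$ and $v_c=1/2$. The vector $\bar x$ equals $2/3$ at the hub and $1/4$ at the leaves, and $\chi=4$ for uniform targets. Let $\D=I$ and $H(o)=\diag(2+o_i/4)\Pi$. In $\Pi$, each leaf imitates the hub. The hub gives weight $0.9$ to itself and spreads $0.1$ evenly over the leaves. For any $A$, the signal $\um=k[A]$ gives $o^*=\frac121_n$ and $v^*=9/17>v_c$. So \cite[Thm.~2]{leung} applies.

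Let $\omega_i=21$, so that $\ot=1.05$. Take $x^0=0.9\bar x$, and let $v^0$ be $0.005$ at the hub and $0.01$ at the leaves. Condition \eqref{eq:P} holds at $o=1_n$, because
\begin{align*}
0.395\cdot2.25\cdot0.0055&<0.005,\\
0.765\cdot2.25\cdot0.005&<0.01.
\end{align*}
Also $1.05x^0+v^0\ll\bar x$, so $\Gamma_{\ot}(x^0,v^0)>1$. By the proof of Theorem~\ref{thm:limit}, there is an open set of initial states from which at least $60\%$ of the hub is infected at all times, under every signal. The hypotheses of \cite[Thm.~2]{leung} thus do not imply global eradication.

Now divide $H$ and $\D$ by $26$, and let $\omega_i=1/26$. The equilibrium $E$ is unchanged, but $\kappa=1/8$, so \eqref{eq:slow} holds. By Theorem~\ref{thm:slow}, the same signal makes $E$ GAS.

\section{Conclusion}\label{sec:conc}

For the $SIRS-V_o$ model on strongly connected directed networks, we have replaced a local eradication guarantee by guarantees that cover all initial states with $v(0)\ne0_n$. A target works for every vaccination layer exactly when it dominates the SIS endemic equilibrium. Under the time scale condition \eqref{eq:slow}, herd immunity is necessary and sufficient. The number $\R_1(1_n)$ decides whether media signals can eradicate the disease for all rates of loss of natural immunity.

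Theorem~\ref{thm:target} and part 3 of Theorem~\ref{thm:limit} are exact in the worst case over a family of parameters. For a single parameter set that violates \eqref{eq:slow}, our necessary and sufficient conditions need not meet, and the exact global threshold remains open. So do the best constant in \eqref{eq:slow} and the efficient computation of $\R_\theta$ in general.

\end{document}
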